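# Exact Minimax Limits of Declustering for Isotropic Gaussian Variograms in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A kernel variogram estimator can be adjusted for clustered sampling by weighting each location according to its number of neighbours. We determine how far this adjustment can be improved. The criterion is the maximal mean square error at a fixed lag, over isotropic Gaussian fields with sill at most one, in dimension $d=2$ or $3$. The $n$ locations have a density bounded above and below on an expanding region $\lambda D_0$, where $D_0$ is a finite union of convex bodies and $\lambda^d/n\to0$. With a suitable bandwidth, the exact asymptotic risk of the neighbour-count estimator is given by a Riesz energy. Optimizing over powers of the counts and fixed functions of position replaces this energy by the reciprocal of a capacity. The minimax risk over all estimators is given by the reciprocal of the mean shadow of the region, and is approached by weights that depend on direction. Among convex regions, the last two constants agree only for discs and balls, and their ratio is unbounded.

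*Key words:* capacity, cluster, Favard length, isotropy, kernel method, minimax risk, variogram

## 1. Introduction

Kriging, like most uses of spatial correlation, starts from an estimate of the variogram. When parts of the study region are sampled much more densely than others, those parts supply most of the pairs, and an unweighted average of squared differences describes little else. The usual remedy is to decluster, that is, to reduce the weight of crowded locations.

Menezes, Garcia-Soidán & Febrero-Bande (2008) combine kernel smoothing with the factor $(n_in_j)^{-1/2}$, where $n_i$ counts the neighbours of the $i$th location. They study this estimator on an expanding region $\lambda D_0$, under conditions that admit Gaussian fields with a smooth variogram and a sill. In their framework, declustering changes constants and leaves rates alone. To say how far their proposal can be improved, one therefore needs a lower bound with an exact constant.

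We obtain this constant for the maximal mean square error at a lag $u>0$, over isotropic Gaussian fields with sill at most one, in dimensions two and three. Under the sampling and bandwidth conditions of section 3, the maximal error is asymptotic to an explicit multiple of $(u/\lambda)^{d-1}$ times

- a Riesz energy determined by the design density and the neighbourhood radius, for their estimator;
- $1/\mathrm{Cap}(D_0)$, after optimizing over the site weights in (2) below;
- $1/\mathrm{Fav}(D_0)$, after optimizing over all estimators.

Here $\mathrm{Cap}$ is a Riesz capacity and $\mathrm{Fav}$ is the mean size of the orthogonal projections of the region. For a convex region, the minimax risk is thus determined by the perimeter or the surface area.

The least favourable fields are close to random waves, whose local energy is correlated along whole straight lines. Redundancy should then be measured along chords of the region, separately in each direction, which a count of neighbours in a disc does not do.

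Section 2 defines the estimators and reviews earlier work, and section 3 lists the assumptions. The results are stated in section 4, evaluated on examples in section 5 and proved in section 6.

## 2. Variogram estimators

Let $Z$ be an isotropic field with semivariogram $\gamma$, observed at $x_i=\lambda V_i$, $1\le i\le n$. Write $r_{ij}=|x_j-x_i|$ and $e_{ij}=(x_j-x_i)/r_{ij}$. For weights $w_{ij}\ge0$, put

$$\hat\gamma_w(u)=\frac{\sum_{i\ne j}w_{ij}K\{(u-r_{ij})/h\}\,[Z(x_i)-Z(x_j)]^2}{2\sum_{i\ne j}w_{ij}K\{(u-r_{ij})/h\}},\tag{1}$$

with $0/0=0$. By *site weights* we mean

$$w_{ij}=\frac{b(V_i)\,b(V_j)}{(n_in_j)^{\alpha}},\qquad n_i=\#\{k:|x_i-x_k|\le\lambda a\},\tag{2}$$

where $\alpha\ge0$ and $b\ge0$ is a fixed bounded measurable function on $D_0$, not almost everywhere zero. The choice $b=1$, $\alpha=0$ gives the estimator of García-Soidán *et al.* (2004), which follows the covariance estimator of Hall & Patil (1994). The choice $b=1$, $\alpha=1/2$ gives that of Menezes *et al.* (2008).

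Other declustering proposals include the pair weights of Richmond (2002) and the Voronoi weights of Kovitz & Christakos (2004). Reilly & Gelman (2007) derive variance-minimizing weights for a given covariance and approximate them iteratively. Outside the class of weighted averages, Wang & Ghosh (2026) prove consistency of a sieve likelihood estimator. We know of no earlier exact minimax constant for the problem considered here.

Several ingredients come from other fields. Maini & Nourdin (2024) give the order of the variance of quadratic functionals of random waves. Gass *et al.* (2026) describe the large-scale fluctuations of observables of these waves through a white noise on the space of lines. Our lemma 3 is a variance calculation of this kind, made uniform over the spectral measure. Gustafsson (2024) argues on physical grounds that the number of degrees of freedom of a radiating body is governed by its mean shadow, and lemma 4 proves the one-sided version that we need. The comparison of projections with capacity is due to Mattila (1990).

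## 3. Assumptions

Throughout, $d\in\{2,3\}$ and $u>0$ is fixed. Let $S$ be the unit sphere, $A_d$ its surface measure and $\sigma$ the uniform probability on it. Put $\Omega(s)=\int e^{is\theta_1}d\sigma(\theta)$, which equals $J_0(s)$ for $d=2$ and $\sin(s)/s$ for $d=3$.

Let $\mathcal G$ be the class of stationary Gaussian fields with

$$\gamma(r)=\int\{1-\Omega(tr)\}\,F(dt),\qquad r>0,$$

where $F$ is a measure on $(0,\infty]$ of mass at most one and $\Omega(\infty)=0$. This is the representation of Schoenberg (1938), with the mass at infinity acting as a nugget. The mass of $F$ is the sill. The maximal risk of an estimator is

$$\mathcal R(\hat\gamma)=\sup_{\mathcal G}E\{\hat\gamma-\gamma(u)\}^2 .$$

We use the following conditions.

- (B1) $D_0$ is a finite union of convex bodies, that is, of compact convex sets with non-empty interior.
- (B2) The $V_i$ are independent of each other and of $Z$. They have a density $f_0$ on $D_0$, with $0<d_1\le f_0\le d_2$.
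- (B3) $\lambda\to\infty$ and $\lambda^d/n\to0$.
- (B4) $K$ is a bounded symmetric density on $[-1,1]$. The bandwidth satisfies $\lambda h\to0$ and $\lambda^{2d-1}/(n^2h)\to0$.
- (B5) Either $a>0$ is fixed, or $a=\lambda^{-1/4}$.

Conditions (B2) and (B3) are the sampling scheme of Menezes *et al.* (2008), who take $a$ fixed. Under (B3), the bandwidth $h=\lambda^{d-1}/n$ satisfies both (B4) and their bandwidth condition.

Let $H_a(v)$ be the average of $f_0$ over the ball $B(v,a)$, with $f_0=0$ outside $D_0$. Set $H=H_a$ if $a$ is fixed and $H=f_0$ if $a=\lambda^{-1/4}$.

Write $\pi_\theta$ for the orthogonal projection onto $\theta^\perp$, and define

$$\mathrm{Fav}(D_0)=\int_S|\pi_\theta D_0|\,d\sigma(\theta),\qquad \mathcal E(\mu)=\frac2{A_d}\iint\frac{d\mu(v)\,d\mu(v')}{|v-v'|^{d-1}},\qquad \frac1{\mathrm{Cap}(D_0)}=\inf_\mu\mathcal E(\mu).$$

The infimum is over probability measures on $D_0$, and a density is identified with its measure. Finally, let

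$$c_d=\frac{2(2\pi)^{d-1}}{A_d},\qquad \kappa_d=c_d\max_{s>0}s^{1-d}\{1-\Omega(s)\}^2 .$$

Numerically $\kappa_2\approx1.10$. For $d=3$ the maximum is at $s=\pi$, so $\kappa_3=2/\pi$.

## 4. Main results

We first give the exact risk of site weighting.

**Theorem 1**

*Assume (B1)–(B5) and let $w$ be given by (2). Let $m$ be the probability density on $D_0$ proportional to $b^2f_0^2H^{-2\alpha}$. Then*

$$\lambda^{d-1}\mathcal R(\hat\gamma_w(u))\to\kappa_du^{d-1}\mathcal E(m).\tag{3}$$

*The infimum of this limit over $b$ is $\kappa_du^{d-1}/\mathrm{Cap}(D_0)$. For each fixed field in $\mathcal G$ without nugget,*

$$\lambda^{d-1}E\{\hat\gamma_w(u)-\gamma(u)\}^2\to c_d\,\mathcal E(m)\sum_tF(\{t\})^2\,t^{1-d}\{1-\Omega(tu)\}^2.\tag{4}$$

*If $\lambda h\to0$ is weakened to $h\to0$, the right side of (3) remains a lower bound for the limit inferior.*

For the estimator of Menezes *et al.* (2008), $m$ is proportional to $f_0^2/H_a$.

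*Remark 1.* The field with $F=\delta_t$ satisfies the moment conditions (A4) and (A5) of that paper. By (4), its error is of exact order $\lambda^{1-d}$, and the proof shows that this comes from the variance. The last variance term in their theorem 2 is treated there as being of order $\lambda^{-d}$. Its coefficient is an integral over a growing ball, however, so that order requires an additional integrability condition.

### 4.1. The minimax risk

The next bound holds for every estimator and for any number of observations.

**Theorem 2**

*Assume (B1) and let $\lambda\to\infty$. Let $\hat\gamma$ be any estimator based on the values of $Z$ at finitely many points of $\lambda D_0$, chosen independently of $Z$. Then*

$$\liminf\lambda^{d-1}\mathcal R(\hat\gamma)\ge\frac{\kappa_du^{d-1}}{\mathrm{Fav}(D_0)}.$$

To approach this bound we let the weights depend on direction. For a bounded function $\psi\ge0$ on $D_0\times S$, let $\hat\gamma[\psi]$ be the estimator (1) with

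$$w_{ij}=\psi(V_i,e_{ij})/(n_in_j),\qquad a=\lambda^{-1/4}.$$

**Theorem 3**

*Assume (B1)–(B4) and let $\varepsilon>0$. There are lags $r_l>0$, coefficients $\beta_l$ and bounded functions $\psi_0,\psi_l^\pm\ge0$, $1\le l\le L$, depending only on $D_0$, $u$ and $\varepsilon$, such that*

$$\tilde\gamma=\hat\gamma[\psi_0](u)+\sum_{l=1}^L\beta_l\big\{\hat\gamma[\psi_l^+](r_l)-\hat\gamma[\psi_l^-](r_l)\big\}\tag{5}$$

*satisfies*

$$\limsup\lambda^{d-1}\mathcal R(\tilde\gamma)\le(1+\varepsilon)\frac{\kappa_du^{d-1}}{\mathrm{Fav}(D_0)}.$$

By isotropy, each difference in (5) estimates zero and acts as a control variate. Their joint effect is that waves travelling in direction $\theta$ are weighted, at the point $v$, approximately in inverse proportion to the length of the chord through $v$ in that direction.

Theorems 2 and 3, with Cauchy's projection formula, give the following.

**Corollary 1**

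*Under (B1)–(B3), with $D=\lambda D_0$,*

$$\inf_{\hat\gamma}\mathcal R(\hat\gamma)\sim\kappa_du^{d-1}/\mathrm{Fav}(D).$$

*For convex $D$, the right side is $\pi\kappa_2u/\mathrm{perimeter}(D)$ when $d=2$, and $8u^2/\{\pi\,\mathrm{area}(\partial D)\}$ when $d=3$.*

The constant does not involve $f_0$. Clustering within (B2) therefore costs nothing, to first order, if the estimator is well chosen.

*Remark 2.* These are statements about maximal risk. For one fixed field with, say, exponential covariance, the limit in (4) is zero and our results do not rank the weights. On the other hand, theorem 2 remains true over the fields in $\mathcal G$ of finite range, if no bound on the range is given; see section 6.3.

### 4.2. When site weights suffice

**Theorem 4**

*Under (B1), $\mathrm{Cap}(D_0)\le\mathrm{Fav}(D_0)$. For convex $D_0$, equality holds if and only if $D_0$ is a disc or a ball. The ratio $\mathrm{Fav}/\mathrm{Cap}$ is unbounded over convex bodies.*

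On any other convex region, then, no choice of $a$, $\alpha$ and $b$ brings the limit (3) arbitrarily close to the minimax constant. The inequality is that of Mattila (1990), and the equality case is close to a rigidity result of Ilmavirta & Paternain (2019). We include a proof in the form needed here.

## 5. Numerical study

Table 1 gives $\mathrm{Fav}(D_0)\mathcal E(m)$, the limiting ratio of maximal risk to minimax risk, for four planar designs. The entries are evaluations of the constants, not simulations. In the clustered design, $f_0$ mixes the uniform laws on the unit disc and on a concentric disc of radius $\varrho=0.1$, with proportions $0.6$ and $0.4$.

*Table 1. Limiting ratio to the minimax risk, with $a=\lambda^{-1/4}$*

| Design | $w_{ij}=1$ | $(n_in_j)^{-1/2}$ | $(n_in_j)^{-1}$ | Infimum over (2) |
|---|---|---|---|---|
| Disc, uniform | 1.08 | 1.08 | 1.08 | 1 |
| Disc, clustered | 10.40 | 2.73 | 1.08 | 1 |
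| Ellipse 10:1, uniform | 1.64 | 1.64 | 1.64 | 1.52 |
| Ellipse 100:1, uniform | 2.63 | 2.63 | 2.63 | 2.43 |

The uniform density on a disc has ratio $32/(3\pi^2)$. For an ellipse, the affine image of the optimal measure for the disc has uniform projections (section 6.5). Hence $\mathrm{Fav}/\mathrm{Cap}$ is the mean width times the mean reciprocal width.

No choice of radius repairs the square-root weights as the cluster shrinks. For any $a$, the area of $D_0\cap B(v,a)$ varies by a factor of at most four over the unit disc. So $c\min f_0/4\le H\le c\max f_0$ for some $c>0$, and $m\propto f_0^2/H$ gives the cluster mass at least $0.4/(0.4+4\times0.6)=1/7$. Theorem 4, applied to the small disc, shows that the ratio is at least $1/(49\varrho)$ for every $a$.

## 6. Proofs

Put $\nu=(d-1)/2\le1$ and let $\|\cdot\|$ denote the root mean square of a random variable. Constants $C$ and error terms are uniform in $F$.

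For the estimators (1) and (5), the supremum defining $\mathcal R$ may be restricted to fields without nugget. Indeed, fix $n$, move the mass at infinity to $t$ and let $t\to\infty$. The semivariogram converges at all positive lags, so the conditional risk given the locations converges boundedly. Fields without nugget are continuous in mean square, and we take measurable versions of them.

### 6.1. Three lemmas

For bounded $\rho$ on $\mathbb R^d\times S$, vanishing for $v$ outside a fixed ball, define

$$Y(x,z)=\tfrac12\{Z(x+z)-Z(x)\}^2-\gamma(|z|),\qquad T_r(\rho)=\iint\rho(v,e)\,Y(\lambda v,re)\,dv\,d\sigma(e).$$

**Lemma 1**

*For $0<r<r'$,*

$$|\gamma(r')-\gamma(r)|\le C\{(r'-r)/r\}^\nu.\tag{6}$$

*For $r,s$ in a fixed interval $(0,r_*]$,*

$$\|T_r(\rho)\|\le C\lambda^{-\nu}\|\rho\|_{L^2},\tag{7}$$

$$\|T_s(\rho)-T_r(\rho)\|^2\le C\sup\rho^2\,\big(|s-r|^\nu\lambda^{1-d}+\lambda^{-d}\big).\tag{8}$$

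*Proof.* Since $|\Omega(s)|+|\Omega'(s)|\le Cs^{-\nu}$,

$$|\Omega(tr')-\Omega(tr)|\le C(tr)^{-\nu}\min\{1,t(r'-r)\}.$$

This gives (6), because $\min(1,y)\le y^\nu$.

The covariance of $Z(y_1)-Z(y_2)$ and $Z(y_3)-Z(y_4)$ is

$$\{\gamma(|y_2-y_3|)-\gamma(|y_1-y_3|)\}+\{\gamma(|y_1-y_4|)-\gamma(|y_2-y_4|)\}.$$

It is bounded. By (6), its modulus is also at most $C(|y_1-y_2|/\ell)^\nu$ when the two pairs are at distance $\ell$. The covariance of two variables $Y$ is half the square of such a quantity. Hence

$$|EY(x,z)Y(x',z')|\le C|x-x'|^{1-d},\qquad |z|,|z'|\le r_*.$$

As $|v|^{1-d}$ is locally integrable, Young's inequality gives (7).

Finally, $2\{Y(x,se)-Y(x,re)\}$ is the centred version of $UW$, where $U=Z(x+se)-Z(x+re)$ and $W=Z(x+se)+Z(x+re)-2Z(x)$. With primes for a second point $(x',e')$,

$$\mathrm{Cov}(UW,U'W')=E(UU')E(WW')+E(UW')E(WU').$$

This is bounded, and is $O(|s-r|^\nu|x-x'|^{1-d})$ for $|x-x'|\ge4r_*$. The remaining pairs $(v,v')$ have measure $O(\lambda^{-d})$. This proves (8). ∎

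The second lemma removes the randomness of the design.

**Lemma 2**

*Assume (B1)–(B5). Let $w_{ij}$ be the weights (2) multiplied by $\psi(V_i,e_{ij})$, where $\psi\ge0$ is bounded and measurable. Put $p=bf_0H^{-\alpha}$ on $D_0$ and $p=0$ elsewhere, and suppose that $M=\iint\psi p^2\,dv\,d\sigma>0$. Then, for fixed $r>0$,*

$$\big\|\hat\gamma_w(r)-\gamma(r)-T_r(\psi p^2/M)\big\|=o(\lambda^{-\nu}).$$

*If $\lambda h\to0$ is weakened to $h\to0$, the same holds with $\gamma(r)$ replaced by $E\{\hat\gamma_w(r)\mid V_1,\dots,V_n\}$.*

*Proof.* Let $\bar Y$ be $\hat\gamma_w(r)$ minus this conditional mean. It is a weighted average of the variables $Y_{ij}=Y(x_i,x_j-x_i)$. Every such average has bounded second moment given the locations.

*Replacing the counts.* By (B1) and (B2), $H_a$ is bounded above and away from zero on $D_0$, uniformly in $n$. Given $V_i$, the count $n_i-1$ is binomial. Bernstein's inequality shows that, with probability at least $1-1/n$,

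$$\max_i\Big|\frac{n_i}{n|B(0,a)|H_a(V_i)}-1\Big|\le\eta_n=C\Big(\frac{\log n}{na^d}\Big)^{1/2}.$$

On this event, replacing each $n_i$ by $H_a(V_i)$ changes the normalized weights by factors $1+O(\eta_n)$. The mean square change in $\bar Y$ is thus $O(\eta_n^2+1/n)$. This is $o(\lambda^{1-d})$, since (B3) and (B5) give $\lambda^{d-1}\eta_n^2=O(n^{-1/12}\log n)$.

Write the new weights as $\tilde w(V_i,V_j)$, and set

$$G(v,v')=\frac{\lambda^d}{A_dr^{d-1}h}K\Big(\frac{r-\lambda|v-v'|}h\Big)\tilde w(v,v').$$

Let $U_0$ and $U_1$ be the averages over $i\neq j$ of $G(V_i,V_j)$ and $G(V_i,V_j)Y_{ij}$. We may now take $\bar Y=U_1/U_0$.

*Sampling error.* We have $0\le G\le C\lambda^d/h$, and the integral of $G$ in either variable is bounded. Given $Z$, terms with disjoint indices are independent. Counting the terms with one or two common indices gives

$$\mathrm{Var}(U_0)+\|U_1-E(U_1\mid Z)\|^2\le C\Big(\frac1n+\frac{\lambda^d}{n^2h}\Big)=o(\lambda^{1-d}).\tag{9}$$

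*The main term.* Put $p_n=bf_0H_a^{-\alpha}$ on $D_0$ and zero elsewhere. The substitution $v'=v+se/\lambda$ gives

$$E(U_1\mid Z)=\int\frac1hK\Big(\frac{r-s}h\Big)\Big(\frac sr\Big)^{d-1}T_s(\rho_{n,s})\,ds,$$

where $\rho_{n,s}(v,e)=\psi(v,e)p_n(v)p_n(v+se/\lambda)$. The $p_n$ are uniformly bounded and converge to $p$ in $L^2$, by Lebesgue's differentiation theorem when $a\to0$. Translation is continuous in $L^2$, so $\rho_{n,s}\to\psi p^2$ in $L^2$, uniformly for $|s-r|\le h$. By (7) and (8),

$$\|E(U_1\mid Z)-T_r(\psi p^2)\|=o(\lambda^{-\nu}).$$

The same substitution shows that $EU_0\to M$. Moreover,

$$\frac{U_1}{U_0}-\frac{U_1}{EU_0}=\frac{U_1}{U_0}\Big(1-\frac{U_0}{EU_0}\Big),$$

and conditioning on the locations bounds the mean square of this by $C\,\mathrm{Var}(U_0)$. With (7) and (9), the second assertion follows.

*Bias.* By (6), the conditional mean is within $Ch^\nu$ of $\gamma(r)$ unless $U_0=0$. That event has probability $o(\lambda^{1-d})$ by (9). If $\lambda h\to0$, then $h^\nu=o(\lambda^{-\nu})$, which proves the first assertion. ∎

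For a function $g$ on $\mathbb R^d\times S$, define

$$\mathcal X(g)=\int_S\int_{\theta^\perp}\Big(\int_{\mathbb R}g(y+\tau\theta,\theta)\,d\tau\Big)^2dy\,d\sigma(\theta).$$

On functions with a fixed bounded support, $\mathcal X^{1/2}$ is a seminorm bounded by $C\|g\|_{L^2}$. If $m\ge0$ depends on $v$ only, polar coordinates give

$$\mathcal X(m)=\int m(v)\int_S\int_{\mathbb R}m(v+\tau\theta)\,d\tau\,d\sigma(\theta)\,dv=\mathcal E(m).\tag{10}$$

**Lemma 3**

*Let $T=\sum_lT_{r_l}(\rho_l)$ be a finite sum, with fixed $r_l>0$ and real $\rho_l\in C_c^\infty(\mathbb R^d\times S)$. Define its symbol by*

$$q(v,\omega)=\sum_l\int\rho_l(v,e)\{1-\cos(r_l\,\omega\cdot e)\}\,d\sigma(e),$$

*and put $q_t(v,\theta)=q(v,t\theta)$. Then, for fields without nugget,*

$$\limsup\lambda^{d-1}\sup_FET^2\le c_d\sup_{t>0}t^{1-d}\mathcal X(|q_t|),\tag{11}$$

*and, for each fixed $F$,*

$$\lambda^{d-1}ET^2\to c_d\sum_tF(\{t\})^2\,t^{1-d}\mathcal X(q_t).\tag{12}$$

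*Proof.* Put

$$\Phi(\xi,\omega,\omega')=\frac12\sum_l\iint\rho_l(v,e)\,e^{i\xi\cdot v}(e^{ir_l\omega\cdot e}-1)(e^{-ir_l\omega'\cdot e}-1)\,dv\,d\sigma(e).$$

Then $\Phi(\xi,\omega,\omega)=\int q(v,\omega)e^{i\xi\cdot v}dv$. Inserting the spectral representation in each factor of the squared covariance of two increments gives

$$\lambda^{d-1}ET^2=\iint N_\lambda(t,t')\,F(dt)F(dt'),$$

where

$$N_\lambda(t,t')=2\lambda^{d-1}\iint\big|\Phi\big(\lambda(t\theta-t'\theta'),t\theta,t'\theta'\big)\big|^2d\sigma(\theta)\,d\sigma(\theta').$$

Smoothness of the $\rho_l$ implies

$$|\Phi(\xi,t\theta,t'\theta')|^2\le C\min(1,t)^2\min(1,t')^2(1+|\xi|)^{-d-1}.$$

Also $|t\theta-t'\theta'|^2=(t-t')^2+tt'|\theta-\theta'|^2$, and $\int(1+y|\theta-\theta'|)^{-d}d\sigma(\theta')\le Cy^{1-d}$ for $y>0$. Therefore

$$N_\lambda(t,t')\le\frac{C\varphi(t)\varphi(t')}{1+\lambda|t-t'|},\qquad\varphi(t)=t^{-\nu}\min(1,t)^2.\tag{13}$$

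The function $\varphi$ is bounded and vanishes at $0$ and $\infty$.

Consider a sequence along which $t\to t_0\in(0,\infty)$ and $\lambda(t-t')\to\zeta\in\mathbb R$. The region $|\theta-\theta'|>1$ contributes $O(1/\lambda)$ to $N_\lambda$. On the rest, fix $\theta$ and substitute $\xi=-\lambda t'\pi_\theta\theta'$. Then $\theta\cdot\theta'\ge1/2$ and

$$d\sigma(\theta')=\frac{(\lambda t')^{1-d}}{A_d\;\theta\cdot\theta'}\,d\xi .$$

For fixed $\xi$, we have $\theta'\to\theta$ and $\lambda(t\theta-t'\theta')\to\xi+\zeta\theta$. The integrand is dominated by $C(1+|\xi|)^{-d-1}$. Passing to the limit and applying Plancherel's theorem in $\theta^\perp$, we obtain

$$N_\lambda(t,t')\to c_dt_0^{1-d}\int_S\int_{\theta^\perp}\Big|\int q_{t_0}(y+\tau\theta,\theta)e^{i\zeta\tau}d\tau\Big|^2dy\,d\sigma(\theta).\tag{14}$$

This limit is at most $c_dt_0^{1-d}\mathcal X(|q_{t_0}|)$.

By (13), any sequence along which $N_\lambda(t,t')$ stays away from zero has a subsequence of the kind just considered. Since $F$ has mass at most one, (11) follows. For fixed $t\neq t'$, (13) gives $N_\lambda(t,t')\to0$. For $t=t'$, (14) applies with $\zeta=0$. Bounded convergence now gives (12). ∎

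### 6.2. Proof of theorem 1

By lemma 2 with $\psi=1$, it suffices to study $T_u(m)$. If $m$ is smooth and compactly supported, the symbol is $q_t=\{1-\Omega(tu)\}m\ge0$. By (10), the right side of (11) is $\kappa_du^{d-1}\mathcal E(m)$. This value is attained in (12) by $F=\delta_t$, with $t$ maximizing $t^{1-d}\{1-\Omega(tu)\}^2$.

For general $m$, approximate in $L^2$ by non-negative smooth functions, and use (7) and the continuity of $\mathcal X$. This proves (3) and (4). The assertion on larger bandwidths follows from the last part of lemma 2, since the mean square error is at least the expected conditional variance.

Every bounded probability density $m$ on $D_0$ arises from some $b$. It remains to show that such densities suffice in the definition of $\mathrm{Cap}$. Recall that $\mathcal E(\mu)$ is a constant multiple of $\int|\hat\mu(\xi)|^2|\xi|^{-1}d\xi$ (Mattila, 1995, chapter 12). Split a measure of finite energy into parts carried by the convex bodies in (B1). Shrink each part slightly towards an interior point of its body, and then mollify it. Both operations converge to the identity in this weighted $L^2$ norm, and the result is a bounded density on $D_0$. ∎

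### 6.3. Proof of theorem 2

Fix $t>0$ and $0<\varepsilon<1/2$. For $x\in\mathbb R^d$, let $\phi_x(\theta)=e^{it\theta\cdot x}$, an element of the complex space $L^2(\sigma)$.

**Lemma 4**

*For large $\lambda$, there is an orthogonal projection $P$ on $L^2(\sigma)$ of rank*

$$N\le A_d(t\lambda/2\pi)^{d-1}\{\mathrm{Fav}(D_0)+\varepsilon\}$$

*with the following property. For every $k$, the function $x\mapsto(I-P)\phi_x$ and each of its derivatives have norm $O(\lambda^{-k})$, uniformly over $x$ within distance one of $\lambda D_0$.*

*Proof.* Let $D_\eta$ be the closed $\eta$-neighbourhood of $D_0$, with $\eta$ so small that $\mathrm{Fav}(D_\eta)<\mathrm{Fav}(D_0)+\varepsilon/3$. This set is again a finite union of convex bodies. Its projections are therefore Jordan measurable, and $|\pi_\theta D_\eta|$ is continuous in $\theta$.

By a patch with centre $\theta_j$ and side $\ell_j$ we mean the image of an open cube of side $\ell_j$, centred at the origin of $\theta_j^\perp$, under

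$$\theta(\xi)=\xi+(1-|\xi|^2)^{1/2}\theta_j.$$

Its surface measure is at least $\ell_j^{d-1}$. By Vitali's theorem, disjoint small patches cover almost all of $S$. The remainder can be covered by patches of arbitrarily small total measure. Compactness then gives a finite cover, by patches as small as we please, such that

$$\sum_j\ell_j^{d-1}|\pi_{\theta_j}D_\eta|\le A_d\{\mathrm{Fav}(D_0)+2\varepsilon/3\}.\tag{15}$$

Take a smooth partition of unity $(\chi_j)$ subordinate to this cover. None of these choices depends on $\lambda$.

Expand $\chi_j\phi_x$, as a function of $\xi$, in a Fourier series on the $j$th cube. The frequencies $z$ form a cubic lattice of spacing $2\pi/\ell_j$ in $\theta_j^\perp$, and the coefficients are

$$\ell_j^{1-d}\int\chi_j(\theta(\xi))\exp\big[i\{t\,\theta(\xi)\cdot x-z\cdot\xi\}\big]\,d\xi .$$

Retain the frequencies in $t\lambda\,\pi_{\theta_j}D_\eta$. Their number is asymptotic to $(t\lambda\ell_j/2\pi)^{d-1}|\pi_{\theta_j}D_\eta|$. Let $P$ project onto the span of all retained exponentials, each extended by zero outside its patch. The rank bound follows from (15).

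The gradient of the phase is

$$t\pi_{\theta_j}x-z-t(x\cdot\theta_j)\,\xi\,(1-|\xi|^2)^{-1/2}.$$

For a discarded $z$, we have $|t\pi_{\theta_j}x-z|\ge t(\lambda\eta-1)$. The last term has norm at most $t\lambda\eta/4$ if the patches are small enough. The gradient thus has norm at least $t\lambda\eta/2$ for large $\lambda$, and also at least $|z|-C\lambda$. Hence its norm is at least $c(\lambda+|z|)$ for some $c>0$.

All derivatives of the phase are $O(\lambda+|z|)$. Repeated integration by parts shows that the coefficient is $O\{(\lambda+|z|)^{-k}\}$ for every $k$. Differentiating in $x$ only multiplies the amplitude by a fixed smooth function. Summation over the discarded frequencies completes the proof. ∎

*A one-parameter family.* Let $C_0$ be the Matérn correlation function with spectral density proportional to $(1+|\omega|^2)^{-4}$. Consider the centred Gaussian fields with covariance

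$$s\,\Omega(tr)+\varepsilon C_0(r),\qquad 1-2\varepsilon\le s\le1-\varepsilon.\tag{16}$$

They belong to $\mathcal G$. Condition on the locations, which may be assumed distinct. Let $\Gamma=[\Omega(tr_{ij})]$ and $\Sigma=[C_0(r_{ij})]$, and note that $\Sigma$ is positive definite.

Since $\Gamma$ is the Gram matrix of the $\phi_{x_i}$, we have $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the Gram matrices of the $P\phi_{x_i}$ and the $(I-P)\phi_{x_i}$. The first has rank at most $N$.

*The remainder.* For $g\in C_c^\infty(\mathbb R^d)$, put $\mathbf g=(g(x_i))_i$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\mathbf g^*\Sigma^{-1}\mathbf g=\sup_{y\ne0}\frac{|y^*\mathbf g|^2}{y^*\Sigma y}\le C\|g\|_{H^4}^2,$$

where $H^4$ is the Sobolev space and $C$ does not depend on the locations or on their number.

Take a smooth cutoff that equals one on $\lambda D_0$, is supported within distance one of it, and has derivatives bounded uniformly in $\lambda$. Apply the last inequality to the product of this cutoff with each coordinate of $(I-P)\phi_x$ in an orthonormal basis, and sum. By lemma 4,

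$$\mathrm{tr}(\Sigma^{-1}\Gamma'')=O(\lambda^{d-2k})=o(1).$$

*Fisher information.* Let $\tau_1\ge\tau_2\ge\dots\ge0$ be the eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Weyl's inequality gives $\sum_{j>N}\tau_j\le\mathrm{tr}(\Sigma^{-1}\Gamma'')$. The information about $s$ therefore satisfies, uniformly in the locations,

$$I(s)=\frac1{2s^2}\sum_j\Big(\frac{s\tau_j}{s\tau_j+\varepsilon}\Big)^2\le\frac{N+o(1)}{2(1-2\varepsilon)^2}.$$

Fix a smooth prior for $s$ that vanishes at the endpoints and has finite information $I_0$. By the van Trees inequality (Gill & Levit, 1995), the Bayes risk for $s$ is at least $1/\{\sup_sI(s)+I_0\}$. This bound survives averaging over the locations.

In the family (16), $\gamma(u)$ equals $s\{1-\Omega(tu)\}$ plus a known constant. Hence

$$\liminf\lambda^{d-1}\mathcal R(\hat\gamma)\ge(1-2\varepsilon)^2\,\frac{c_d\,t^{1-d}\{1-\Omega(tu)\}^2}{\mathrm{Fav}(D_0)+\varepsilon}.$$

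Let $\varepsilon\to0$ and maximize over $t$. ∎

For remark 2, multiply (16) by $C_1(r/\ell)$, where $C_1$ is a smooth isotropic correlation function of compact support. Let $\ell\to\infty$ with $\lambda$ fixed. The densities of the data converge pointwise, and $\gamma(u)$ converges. By Fatou's lemma, the maximal risk over these finite-range fields is at least the risk at (16).

### 6.4. Proof of theorem 3

*Choice of a target.* Let $\ell(v,\theta)$ be the length of the intersection of $D_0$ with the line through $v$ in direction $\theta$. Put

$$m^*(v,\theta)=\frac1{\mathrm{Fav}(D_0)\,\ell(v,\theta)}$$

on the interior of $D_0$, and zero elsewhere. By (B1), almost every line meeting $D_0$ meets its interior. The integral of $m^*$ along such a line is $1/\mathrm{Fav}(D_0)$. Therefore

$$\iint m^*\,dv\,d\sigma=1,\qquad\mathcal X(m^*)=1/\mathrm{Fav}(D_0).$$

Truncate $m^*$ at a high level, approximate in $L^2$, symmetrize in $\theta$ and renormalize. This yields a non-negative $m\in C_c^\infty(\mathrm{int}\,D_0\times S)$, even in $\theta$ and of integral one, with

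$$\mathcal X(m)\le(1+\varepsilon/2)/\mathrm{Fav}(D_0).$$

We shall approximate $q^*(v,t\theta)=\{1-\Omega(tu)\}m(v,\theta)$ by symbols, in the norm

$$\|q\|_*=\sup_{v,\;\omega\neq0}|\omega|^{-\nu}|q(v,\omega)|.$$

*Construction of the symbol.* Set $r_0=u$ and $\rho_0(v)=\int m(v,\theta)\,d\sigma(\theta)$. The symbol of $T_u(\rho_0)$ is $\{1-\Omega(tu)\}\rho_0(v)$. For $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$, put

$$Q(v,t\theta)=\chi(t)\{1-\Omega(tu)\}\{m(v,\theta)-\rho_0(v)\}.$$

The function $t^{-\nu}\{1-\Omega(tu)\}$ vanishes at $0$ and $\infty$. We can thus choose $\chi$ so that $Q$ plus the symbol of $T_u(\rho_0)$ is arbitrarily close to $q^*$.

As a function of $\omega$, $Q$ is real, even, smooth and compactly supported, with mean zero on every sphere about the origin. Hence

$$Q(v,\omega)=\int\Psi(v,z)\cos(\omega\cdot z)\,dz,$$

where $\Psi$ is real, smooth, compactly supported in $v\in\mathrm{int}\,D_0$ and rapidly decreasing in $z$. Averaging over rotations commutes with the Fourier transform, so $\Psi(v,\cdot)$ also has mean zero on every such sphere.

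Put $\rho^{(r)}(v,e)=-A_dr^{d-1}\Psi(v,re)$, and let $Q^{(r)}$ be the symbol of $T_r(\rho^{(r)})$. Then

$$\int\rho^{(r)}(v,e)\,d\sigma(e)=0,\qquad Q=\int_0^\infty Q^{(r)}\,dr.$$

Since $|\cos(r\omega\cdot e)-\cos(r'\omega\cdot e)|\le2(|\omega|\,|r-r'|)^\nu$, the map $r\mapsto Q^{(r)}$ is continuous and rapidly decreasing in the norm $\|\cdot\|_*$. The integral is therefore a limit of finite Riemann sums in that norm.

We obtain lags $r_1,\dots,r_L>0$ and smooth functions $\rho_1,\dots,\rho_L$, each of integral zero, such that the symbol $q$ of $T=\sum_{l=0}^LT_{r_l}(\rho_l)$ is as close to $q^*$ as we wish. Because $q^*\ge0$,

$$t^{-\nu}\mathcal X(|q_t|)^{1/2}\le t^{-\nu}\{1-\Omega(tu)\}\mathcal X(m)^{1/2}+C\|q-q^*\|_*,$$

with $C$ depending only on $D_0$. For a close enough approximation, (11) gives

$$\limsup\lambda^{d-1}\sup_FET^2\le(1+\varepsilon)\kappa_du^{d-1}/\mathrm{Fav}(D_0).$$

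*The estimator.* Take $\psi_0=\rho_0$. For $l\ge1$, let $\psi_l^\pm$ be the positive and negative parts of $\rho_l$, and let $\beta_l$ be their common integral. Omit any term with $\beta_l=0$.

Apply lemma 2 to each term of (5), with $b=1$, $\alpha=1$ and $H=f_0$, so that $p$ is the indicator of $D_0$. The values $\gamma(r_l)$ cancel within each difference. Hence $\|\tilde\gamma-\gamma(u)-T\|=o(\lambda^{-\nu})$, uniformly in $F$. ∎

### 6.5. Proof of theorem 4

Let $\mu$ be a probability measure on $D_0$ of finite energy. Almost all its projections $\mu_\theta$ have square integrable densities, and

$$\int_S\|\mu_\theta\|_{L^2}^2\,d\sigma(\theta)=\mathcal E(\mu).$$

Indeed, both sides are multiples of $\int|\hat\mu(\xi)|^2|\xi|^{-1}d\xi$, and (10) shows that the constants agree. The Cauchy–Schwarz inequality on the set of lines meeting $D_0$ gives $1\le\mathrm{Fav}(D_0)\mathcal E(\mu)$. This proves the inequality.

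Let $D_0$ be convex. A measure $\mu$ of minimal energy exists, by weak compactness and lower semicontinuity. If $\mathrm{Cap}=\mathrm{Fav}$, then $\mu_\theta$ has constant density $1/\mathrm{Fav}(D_0)$ on $\pi_\theta D_0$ for almost every $\theta$, and hence for every $\theta$ by continuity.

For $d=2$, every projection of $D_0$ is then an interval of length $\mathrm{Fav}(D_0)$, centred at the projection of the barycentre of $\mu$. So $D_0$ is a disc.

For $d=3$, fix a unit vector $e$. The law of $v\cdot e$ under $\mu$ can be computed from $\mu_\theta$ for any $\theta\perp e$. Its density at $s$ is the length of $\pi_\theta(D_0\cap\{v\cdot e=s\})$ divided by $\mathrm{Fav}(D_0)$. This length is continuous for $s$ in the interior of its range, so it does not depend on $\theta$ there. Thus every plane section through the interior of $D_0$ has constant width. A convex body in $\mathbb R^3$ whose sections through a fixed interior point all have constant width is a ball (Montejano, 1991).

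Conversely, $(1-|v|^2)^{-1/2}$ has integral $\pi$ along every chord of the unit ball. After normalization it has uniform projections, and so gives equality.

Finally, let $D_0=[0,1]^{d-1}\times[0,\eta]$ and let $\eta\downarrow0$. The mean shadow stays above that of the limiting face, which is positive. If the minimal energies stayed bounded, a weak limit of minimizers would be a probability measure of finite energy on that face. No set of finite $(d-1)$-dimensional Hausdorff measure carries such a measure (Mattila, 1995, chapter 8). Hence $\mathrm{Cap}(D_0)\to0$. ∎

## References

García-Soidán, P., Febrero-Bande, M. & González-Manteiga, W. (2004). Nonparametric kernel estimation of an isotropic variogram. *J. Statist. Plann. Inference* **121**, 65–92.

Gass, L., Peccati, G. & Stecconi, M. (2026). Scars in random waves and the FGF 1/2 universality class. arXiv:2606.07842.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

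Gustafsson, M. (2024). Degrees of freedom for radiating systems. arXiv:2404.08976.

Hall, P. & Patil, P. (1994). Properties of nonparametric estimators of autocovariance for stationary random fields. *Probab. Theory Related Fields* **99**, 399–424.

Ilmavirta, J. & Paternain, G. P. (2019). Functions of constant geodesic X-ray transform. *Inverse Problems* **35**, 065002.

Kovitz, J. L. & Christakos, G. (2004). Spatial statistics of clustered data. *Stoch. Environ. Res. Risk Assess.* **18**, 147–166.

Maini, L. & Nourdin, I. (2024). Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. *Ann. Probab.* **52**; arXiv:2206.14458.

Mattila, P. (1990). Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* **39**, 185–198.

Mattila, P. (1995). *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press, Cambridge.

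Menezes, R., Garcia-Soidán, P. & Febrero-Bande, M. (2008). A kernel variogram estimator for clustered data. *Scand. J. Statist.* **35**, 18–37.

Montejano, L. (1991). A characterization of the Euclidean ball in terms of concurrent sections of constant width. *Geom. Dedicata* **37**, 307–316.

Reilly, C. & Gelman, A. (2007). Weighted classical variogram estimation for data with clustering. *Technometrics* **49**, 184–194.

Richmond, A. (2002). Two-point declustering for weighting data pairs in experimental variogram calculations. *Comput. Geosci.* **28**, 231–241.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39**, 811–841.

Wang, Y. & Ghosh, S. K. (2026). Nonparametric estimation of isotropic covariance function. arXiv:2604.22320.
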